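# Sparse PCA with disjoint supports: rank two is tractable, rank three is not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse PCA with disjoint supports asks for $d$ principal components, each using at most $s$ features, no two of which share a feature. The problem is known to be solvable in polynomial time when both $d$ and the rank $r$ of the covariance matrix are fixed. We determine its complexity for every fixed rank when $d$ is part of the input. Our main result is a polynomial-time algorithm for rank two. It rests on a hidden supermodularity of the explained variance, and on a method that turns this property into an exact algorithm. For rank three the problem is strongly NP-hard, even with $s=3$. This completes the classification of the problem with respect to $r$, $s$ and $d$. We also give an algorithm with running time $n^{O(dr)}$ for $n$ features, and show that the order of this exponent is optimal under a standard assumption.

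*Key words:* sparse principal component analysis; disjoint supports; polynomial-time algorithm; supermodularity; planar flows; NP-hardness

## 1 Introduction

Principal component analysis summarizes $n$ features by a few linear combinations of large variance. *Sparse* principal component analysis also requires each combination to involve few features, so that it can be interpreted. When several components are sought, one may further ask that they describe separate groups of features [2, 9]. The input is then a rational positive semidefinite $n\times n$ *covariance matrix* $K$ and positive integers $d,s\le n$, and the problem is

$$
\max\Big\{\sum_{i=1}^d x_i^{\mathsf T}Kx_i \;:\; \|x_i\|=1,\ \ |\mathrm{supp}(x_i)|\le s,\ \ \mathrm{supp}(x_i)\cap \mathrm{supp}(x_{i'})=\emptyset\ \text{ for } i\ne i'\Big\}.
\tag{SPCA-DS}
$$

All the difficulty lies in the choice of the supports. For $S\subseteq[n]:=\{1,\dots,n\}$, let $\lambda(S)$ be the largest eigenvalue of the principal submatrix of $K$ indexed by $S$, with $\lambda(\emptyset):=0$. If $K=RR^{\mathsf T}$ and $R_j$ is the $j$th row of $R$, then

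$$
\lambda(S)=\max_{\|y\|=1}\ \sum_{j\in S}(R_jy)^2. \tag{1}
$$

A *packing* is a family of $d$ disjoint sets $S_1,\dots,S_d\subseteq[n]$ of cardinality at most $s$, and its *value* is $\sum_i\lambda(S_i)$. By (1), $\lambda$ is monotone and subadditive. Hence an empty set of a packing can be filled at no loss, either with an unused feature or with one taken from a set of cardinality at least two. Leading eigenvectors then give a feasible solution to SPCA-DS of at least the same value. Solving SPCA-DS therefore means finding a packing of maximum value.

### 1.1 Fixed rank and arbitrarily many components

SPCA-DS is NP-hard already for $d=1$ [15], which has motivated the study of matrices of small rank $r$. Asteris, Papailiopoulos and Karystinos [1] solved the case $d=1$ in polynomial time for fixed $r$. For fixed $r$ and $d$, Asteris et al. [2] gave an approximation scheme, and Del Pia [9] gave an exact polynomial-time algorithm, later accelerated by Han, Li and Li [11].

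Two related models are well understood. If all components share one support, then fixed rank suffices for a polynomial-time algorithm, whatever the value of $d$ [9]. If the components are orthogonal and their supports may overlap arbitrarily, then the problem is NP-hard for $r=d=2$ [10].

For disjoint supports, all the algorithms above are exponential in $d$, and they leave open whether fixed rank alone suffices. The case $r=1$ is solved by sorting. We answer the question for every other rank.

In rank two, the value of a packing is a sum of square roots. A *square-root test* returns the sign of $\sum_k a_k\sqrt{b_k}$, for given rationals $a_k$ and nonnegative integers $b_k$. Such a test is what it takes to compare two packings. It is an elementary computation in the real-number model of [9], where eigenvalues are computed and compared exactly. Our main result is the following.

**Theorem 1.** *Consider SPCA-DS where $K$ has rank at most two, and $d$ and $s$ are part of the input.*

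*(i) An optimal packing can be found with a number of bit operations and square-root tests that is polynomial in the input size.*

*(ii) Without square-root tests, a packing whose value is within $\epsilon$ of the optimum can be found with a number of bit operations that is polynomial in the input size and in $\log(1/\epsilon)$.*

To our knowledge, the best earlier bound for an exact algorithm in rank two is $n^{O(d)}$ [11]. We prove Theorem 1 in Section 4. Our second result, proved in Section 5, shows that it is best possible in terms of the rank.

**Theorem 2.** *SPCA-DS is strongly NP-hard, even if $K$ has rank at most three and $s=3$. This case has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

The two theorems complete the classification of the problem. In the next statement, polynomial time refers to the real-number model.

**Corollary 1.** *Let $\bar r,\bar s,\bar d\in\{1,2,\dots\}\cup\{\infty\}$, and restrict SPCA-DS to $r\le\bar r$, $s\le\bar s$, $d\le\bar d$. The problem is solvable in time polynomial in the input size if $\min\{\bar r,\bar s\}\le2$, or if both $\bar d$ and $\min\{\bar r,\bar s\}$ are finite. In all other cases it is NP-hard.*

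*Proof.* The case $\bar r\le 2$ is Theorem 1. For $\bar s\le2$, represent a pair of features by an edge and a single feature by a pendant edge, with weights $\lambda$. The problem is then to find a maximum-weight matching with $d$ edges. If $\bar d$ is finite, we use [9] when $\bar r$ is finite, and enumeration when $\bar s$ is finite. Every remaining case contains either the instances of Theorem 2 or all instances with $d=1$. ∎

### 1.2 The exponent for a fixed number of components

For $r\ge3$, Theorem 2 rules out a polynomial dependence on $d$ unless $\mathrm P=\mathrm{NP}$, and it remains to determine the exponent of $n$. This exponent is of order $d^2r^2$ in [9] and of order $dr^2$ in [11].

**Theorem 3.** *SPCA-DS on matrices of rank at most $r$ can be solved in $n^{O(dr)}$ time in the real-number model. It is W[1]-hard in $d$ for each fixed $r\ge4$, and W[1]-hard in $r$ for each fixed $d\ge2$. An algorithm with running time $f(d,r)\,n^{o(dr)}L^{O(1)}$, where $L$ is the input size, would solve Multicolored Clique with $N$ vertices and $h$ colors in time $g(h)N^{o(h)}$. Here $f$ and $g$ are computable functions.*

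The proof, in Section 6, combines known tools. The lower bounds are transferred from those of Bai, Fomin and Xu [6] for $k$-means.

### 1.3 Techniques

In rank two, each feature is a vector in the plane. One might hope that optimal supports are intervals in the cyclic order of the directions, but they are not. Take $s=2$, $d=4$, the vectors $(2,1)$ and $(2,-1)$, and two copies of each of $M(3,1)$, $M(3,-1)$, $M(0,1)$. For large $M$, the optimal packing joins $(2,1)$ with $(2,-1)$, which are not neighbors.

As in [2, 9], we use (1) to attach a direction to each component. Once the directions are fixed, what remains is an assignment problem. From there, our proof has three steps.

First, we show that the optimal value of the assignment problem is a *supermodular* function of the sorted directions. After all angles are doubled, the problem becomes a Euclidean transportation problem. Selected features travel to a distant circle, and discarded features travel to the origin. Two solutions can then be uncrossed by means of face potentials, a classical tool for planar flows [14]. The resulting inequality is a max-plus analogue of inequalities between minors of totally nonnegative matrices [18].

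Second, we maximize this function over a box. The general methods for continuous supermodular maximization in [4, 5] take time polynomial in $1/\epsilon$, which is too slow to identify an optimal packing. We refine a grid adaptively, and we prove that halving the error adds only polynomially many values in each coordinate. The nearly optimal points lie between two monotone paths, in the spirit of Topkis [19]. Along such a path, the support of a component changes only polynomially many times.

Third, we find a box that contains an optimal solution by adding the components one at a time. Successive optimal solutions interlace, as extremal inscribed polygons do in [8].

### 1.4 Scope and practical applicability

The polynomial in Theorem 1 has high degree, and we have not tried to lower it. The number of steps depends on the size of the entries of $K$. We do not know whether a strongly polynomial algorithm exists.

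It is essential that all components have the same bound $s$. With individual bounds $s_i$, rank two is strongly NP-hard. Indeed, let $s_1,\dots,s_{3m}$, with sum $mb$, be an instance of 3-Partition, and take as features $b$ copies of $(1,k)$ for each $k\in[m]$. The value $\mathrm{trace}(K)$ is attained exactly when every feature is used and each support consists of parallel vectors. This is possible if and only if the $s_i$ can be split into $m$ groups of sum $b$.

## 2 Two lemmas on planar vectors

We write $\wedge$ and $\vee$ for the componentwise minimum and maximum. A function $F$ is *supermodular* on a set closed under these operations if

$$F(\theta\wedge\eta)+F(\theta\vee\eta)\ge F(\theta)+F(\eta)$$

for all $\theta,\eta$ in the set. A vector is *sorted* if its entries are nondecreasing.

Let $v_1,\dots,v_n\in\mathbb R^2$, and let $\varphi:[-1,1]\to[-\pi/2,\pi/2]$ be an increasing bijection. Define

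$$
c_j(t):=\big\langle v_j,(\cos\varphi(t),\sin\varphi(t))\big\rangle^2,\qquad e(t):=(\cos2\varphi(t),\sin2\varphi(t)),
$$

and $z_j:=(v_{j1}^2-v_{j2}^2,\ 2v_{j1}v_{j2})$. The double-angle formulas give

$$
2c_j(t)=\|z_j\|+\langle z_j,e(t)\rangle. \tag{2}
$$

**Lemma 1.** *Let $m\le n$. The function*

$$G(\theta):=\max\Big\{\sum_{p=1}^m c_{\sigma(p)}(\theta_p)\;:\;\sigma:[m]\to[n]\text{ injective}\Big\}$$

*is supermodular on the sorted vectors of $[-1,1]^m$.*

*Proof.* Let $\theta,\eta$ be sorted. By continuity, we may assume that their entries lie in $(-1,1)$. Let $\Gamma$ be the circle of radius $\rho>\max_j\|z_j\|$ centered at the origin. The *sinks* of $\theta$ are the points $\rho e(\theta_p)$, for $p\in[m]$, together with $n-m$ copies of the origin. Let $W(\theta)$ be the minimum total Euclidean length of a perfect matching between $z_1,\dots,z_n$ and the sinks of $\theta$.

As $\rho\to\infty$, we have $\|z_j-\rho e(t)\|=\rho-\langle z_j,e(t)\rangle+o(1)$. By (2),

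$$W(\theta)=m\rho+\sum_{j=1}^n\|z_j\|-2G(\theta)+o(1).$$

It therefore suffices to prove, for each $\rho$, that

$$W(\theta\wedge\eta)+W(\theta\vee\eta)\le W(\theta)+W(\eta). \tag{3}$$

Draw $\Gamma$ and the segments of optimal matchings for $\theta$ and for $\eta$. Place vertices at the points $z_j$, at the sinks, and at all crossings, and merge overlapping edges. We obtain a plane graph. Orient the edges on $\Gamma$ counterclockwise, and orient the other edges, called *inner*, arbitrarily.

A *flow* is an integer vector indexed by the edges, where negative entries run against the orientation. The *length* of a flow $f$ is $\sum_a|f_a|\,\mathrm{length}(a)$. The two matchings give flows $f$ and $g$ on the inner edges, from the points $z_j$ to the sinks of $\theta$ and of $\eta$. Their lengths are at most $W(\theta)$ and $W(\eta)$.

For each $p$, send one unit from $\rho e(\eta_p)$ to $\rho e(\theta_p)$ along the arc of $\Gamma$ that avoids $(-\rho,0)$. Let $h^+\ge0$ be the sum of these flows over the $p$ with $\eta_p<\theta_p$, and let $h^-\le0$ be the sum over the other $p$. No edge is used by both. Otherwise, we would have $\eta_p<t<\theta_p$ and $\theta_q<t<\eta_q$ for some $p,q,t$. Since both vectors are sorted, this gives $p<q$ and $q<p$.

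The flow $g+h^++h^--f$ is a circulation in a plane graph. Hence it equals $\partial w$ for an integer function $w$ on the faces that vanishes on the outer face, where

$$(\partial w)_a:=w(\text{face left of }a)-w(\text{face right of }a).$$

Consider the circulation $\partial\max\{w,0\}$. On $\Gamma$, it equals $\max\{h^++h^-,0\}=h^+$. So its restriction $k$ to the inner edges ships one unit from $\rho e(\theta_p)$ to $\rho e(\eta_p)$ for each $p$ with $\eta_p<\theta_p$. It follows that $f+k$ is a flow from the points $z_j$ to the sinks of $\theta\wedge\eta$, and $g-k$ is a flow from the points $z_j$ to the sinks of $\theta\vee\eta$. By decomposing these flows into paths and cycles, we see that their lengths are at least $W(\theta\wedge\eta)$ and $W(\theta\vee\eta)$.

The map $x\mapsto\max\{x,0\}$ is nondecreasing and 1-Lipschitz. Thus, on each inner edge $a$, the number $k_a$ lies between $0$ and $(\partial w)_a=g_a-f_a$. By convexity, $|f_a+k_a|+|g_a-k_a|\le|f_a|+|g_a|$. Multiplying by the length of $a$ and summing gives (3). ∎

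Now assume that $n\ge ds$. An *assignment* is a packing $A=(A_1,\dots,A_d)$ in which all sets have cardinality exactly $s$. Let $c_S:=\sum_{j\in S}c_j$, and for $\theta\in[-1,1]^d$ define

$$
F(\theta):=\max\Big\{\sum_{i=1}^d c_{A_i}(\theta_i)\;:\;A\text{ is an assignment}\Big\}. \tag{4}
$$

An assignment that attains this maximum is *optimal at $\theta$*. Lemma 1, with each entry repeated $s$ times, shows that $F$ is supermodular on the sorted vectors.

An *ordered box* is a set $\prod_{i=1}^d[\alpha_i,\beta_i]\subseteq[-1,1]^d$ with $\alpha_1\le\beta_1\le\alpha_2\le\dots\le\beta_d$. All its points are sorted. The next lemma describes how a support can change when the directions increase.

**Lemma 2.** *Let $\theta\le\theta'$ be points of an ordered box, with $t:=\theta_i<t':=\theta'_i$. Let $A$ be optimal at $\theta$, and let $A'$ be optimal at $\theta'$. Then there is a bijection $j\mapsto j'$ from $A_i\setminus A'_i$ to $A'_i\setminus A_i$ such that*

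$$c_j(t')-c_j(t)\le c_{j'}(t')-c_{j'}(t).$$

*Proof.* Let $A_0$ and $A'_0$ be the sets of unused features. Form a directed multigraph on $\{0,\dots,d\}$ in which each feature in $A_k\cap A'_{k'}$, with $k\ne k'$, is an arc from $k$ to $k'$. Indegrees equal outdegrees, so the arcs can be partitioned into simple directed cycles. Each cycle through $i$ has one arc $j$ leaving $i$ and one arc $j'$ entering $i$. This defines the bijection.

Fix such a cycle. Let $G$ be the function of Lemma 1 whose features are the arcs of the cycle, and whose arguments are the entries indexed by its nonzero nodes. The restriction of $A$ to these features attains $G(\theta)$, since otherwise rearranging them would improve $A$. Likewise, the restriction of $A'$ attains $G(\theta')$.

Obtain $\eta$ from $\theta$ by setting entry $i$ to $t'$, and $\eta'$ from $\theta'$ by setting entry $i$ to $t$. Then

$$G(\eta)\ge G(\theta)+c_j(t')-c_j(t),\qquad G(\eta')\ge G(\theta')-c_{j'}(t')+c_{j'}(t).$$

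Both $\eta$ and $\eta'$ lie in the box, with $\eta\wedge\eta'=\theta$ and $\eta\vee\eta'=\theta'$. Lemma 1 gives $G(\eta)+G(\eta')\le G(\theta)+G(\theta')$, and the result follows. ∎

## 3 Supermodular maximization on a grid

Let $D=D_1\times\dots\times D_d$ be a product of finite sets of reals. Encode $\theta\in D$ by the set $\{(i,t):t\in D_i,\ \min D_i<t\le\theta_i\}$. The operations $\wedge$ and $\vee$ become intersection and union. Maximizing a supermodular function on $D$ is thus submodular minimization over a lattice family, which reduces to ordinary submodular minimization [17, Section 49.3]. Iwata's fully combinatorial algorithm [13] then gives the following.

**Proposition 1.** *A supermodular function on $D$ can be maximized with a number of function evaluations, additions, subtractions and comparisons that is polynomial in $\sum_i|D_i|$.*

## 4 Proof of Theorem 1

### 4.1 A rational parametrization

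Assume that $K\neq0$. By an $LDL^{\mathsf T}$ factorization, after scaling $K$ and $\epsilon$ by a positive rational, we can write $K=aa^{\mathsf T}+\kappa\,bb^{\mathsf T}$. Here $a,b$ are integer vectors and $\kappa$ is a positive integer, all of polynomial size. We append zero features until $n\ge ds$, and we delete them from the final packing. Let

$$T:=\mathrm{trace}(K),\qquad \Lambda:=3\kappa T,\qquad \mu:=1/(12\kappa T^2).$$

We apply Section 2 to the vectors $v_j:=(a_j,\sqrt\kappa\,b_j)$, with $\varphi(t)$ the angle of the vector $(1-t^2,\sqrt\kappa\,t)$. Then

$$
c_j(t)=\frac{(a_j(1-t^2)+\kappa b_jt)^2}{(1-t^2)^2+\kappa t^2},\qquad
\varphi'(t)=\frac{\sqrt\kappa\,(1+t^2)}{(1-t^2)^2+\kappa t^2}\in\Big[\frac1{\sqrt\kappa},\,3\sqrt\kappa\Big].
$$

By (1), the optimal value of SPCA-DS is the maximum of $F$ over $[-1,1]^d$. An assignment that is optimal at $\theta$ has value at least $F(\theta)$.

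For $S\subseteq[n]$, the vector $z_S:=\sum_{j\in S}z_j$ has norm at most $T$. It has the form $(p,\sqrt\kappa\,q)$, with integers $|p|,|q|\le T$. We call $t\in[-1,1]$ *special* if $e(t)$ is a positive multiple of a vector of this form. The numbers $\pm1$ are special. By (2), so is every maximizer over $[-1,1]$ of a nonconstant $c_S$.

The *oscillation* of a function on a set is the difference between its maximum and its minimum there. Formula (2) and the bounds on $\varphi'$ give the following properties.

**(P1)** We have $0\le F\le T$, and $F$ is $\Lambda$-Lipschitz in each coordinate.

**(P2)** Each $c_S$ has at most three intervals of monotonicity. If $z_j=z_{j'}$, then $c_j=c_{j'}$. Otherwise, the derivative of $c_j-c_{j'}$ has at most three zeros.

**(P3)** A nonconstant $c_S$ has oscillation at least $\ell^2/(10\kappa)$ on every interval of length $\ell$. Indeed, $\|z_S\|\ge1$, and $2\varphi$ ranges over an interval of length $2\gamma$ with $\ell/\sqrt\kappa\le\gamma\le\pi$. On such an interval, the cosine has oscillation at least $1-\cos\gamma\ge2\gamma^2/\pi^2$.

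**(P4)** Distinct special numbers differ by at least $\mu$. Indeed, two nonparallel vectors of the above form make an angle whose sine is at least $1/(2\sqrt\kappa\,T^2)$. In an interval that has rational endpoints and is shorter than $\mu$, the special number, if there is one, can be found in polynomial time. This amounts to finding a fraction $q/p$ or $p/q$ with $|p|,|q|\le T$ in a rational interval, which is done by continued fractions.

A number in $[-1,1]$ is *admissible* if it is rational or special. Special numbers and the zeros in (P2) are algebraic, of degree at most four and of polynomial size. They can be compared with each other and with rationals in polynomial time.

If $t$ is special, then $c_j(t)$ is a rational combination of $1$ and $\sqrt{p^2+\kappa q^2}$. Hence, at a point with admissible entries, the Hungarian method solves (4) with polynomially many bit operations and square-root tests. The same applies to the algorithm of Proposition 1, run on $F$ and on admissible points of an ordered box. At rational points, no tests are needed.

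### 4.2 A grid of polynomial size

Fix an ordered box $B=\prod_i[\alpha_i,\beta_i]$ with admissible endpoints. A *grid* is a product $D=\prod_iD_i$ of finite sets of admissible numbers with $\{\alpha_i,\beta_i\}\subseteq D_i\subseteq[\alpha_i,\beta_i]$. A *gap* of $D_i$ is a closed interval between consecutive elements of $D_i$, or the point $\alpha_i$ if $\alpha_i=\beta_i$. A *cell* is a product of gaps, which are called its *sides*.

**Proposition 2.** *Given a rational $\delta_0\in(0,1]$, we can compute a grid in which every cell $C$ that contains a maximizer of $F$ over $B$ has the following properties.*

*(a) The oscillation of $F$ on $C$ is at most $\delta_0$.*

*(b) For each $i$, either the $i$th side of $C$ has length at most $\sqrt{10\kappa\delta_0}$, or $F$ does not depend on $\theta_i$ on $C$.*

*The number of bit operations and square-root tests is polynomial in the sizes of $K$, $B$ and $\delta_0$. No tests are used if $B$ has rational endpoints. The elements of $D_i\setminus\{\alpha_i,\beta_i\}$ are dyadic rationals with $O(\log(d\Lambda/\delta_0))$ bits.*

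We prove Proposition 2 in the rest of this subsection. Let $F^*:=\max_BF$, and let $\mathrm{loss}(\theta):=F^*-F(\theta)$ for $\theta\in B$. Losses are nonnegative, so supermodularity gives

$$
\max\{\mathrm{loss}(\theta\wedge\eta),\ \mathrm{loss}(\theta\vee\eta)\}\le\mathrm{loss}(\theta)+\mathrm{loss}(\eta). \tag{5}
$$

A grid is *$\delta$-fine* if $F$ has oscillation at most $\delta/4$ on every cell that contains a point of loss at most $\delta$. By (P1), the grid with one cell is $4T$-fine. We describe one *round*, which turns a $\delta$-fine grid $D$ into a $\delta/2$-fine grid.

Call a point $\theta\in D$ *good* if $F(\theta)\ge\max_DF-3\delta/4$. Since $D$ is $\delta$-fine, we have $F^*-\delta/4\le\max_DF\le F^*$. This has two consequences.

**(G1)** A good point has loss at most $\delta$. Hence all points of a cell that contains a good point have loss at most $2\delta$.

**(G2)** If a cell contains a point of loss at most $\delta/2$, then all its vertices are good.

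The round refines each coordinate separately, always using the good points of the old grid $D$. Fix a coordinate $i$ with $\alpha_i<\beta_i$. A gap $I=[l,u]$ of $D_i$ is *active* if there is a good point with $\theta_i=l$ and a good point with $\theta_i=u$. For an active gap, define

$$
\theta^+(I):=\bigvee\{\theta\text{ good}:\theta_i\le u\},\qquad \theta^-(I):=\bigwedge\{\theta\text{ good}:\theta_i\ge l\}.
$$

Both vectors are nondecreasing as $I$ moves to the right. They can be computed with polynomially many applications of Proposition 1, because one application decides whether some good point has two prescribed entries. For $t\in I$, let $\theta^\pm(I,t)$ be obtained from $\theta^\pm(I)$ by setting entry $i$ to $t$.

**Claim 1.** *For every active gap $I$ and every $t\in I$, the points $\theta^\pm(I,t)$ have loss at most $2d\delta$.*

*Proof of claim.* For each $k\in[d]$, choose a good point $\eta^k$ with $\eta^k_i\le u$ that agrees with $\theta^+(I)$ in entry $k$. Since $I$ is active, $\eta^i_i=u$. Whenever $\eta^k_i=u$, replace this entry by $t$. By (G1), the resulting points have loss at most $2\delta$. The unchanged points have $\eta^k_i\le l\le t$. Thus $\theta^+(I,t)$ is the componentwise maximum of $d$ points of loss at most $2\delta$, and (5) applies. The argument for $\theta^-$ is symmetric. ◇

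The *critical points* are $\alpha_i$, $\beta_i$, and the zeros in (P2) that lie between them. There are $O(n^2)$ critical points, and they divide $[\alpha_i,\beta_i]$ into open intervals, which we call *regular*.

On a regular interval $U$, the derivatives of the distinct functions among $c_1,\dots,c_n$ keep a fixed strict order. Number these functions $1,2,\dots$ by increasing derivative. The *score* of a set $S$ on $U$ is the sum, over $j\in S$, of the numbers given to the $c_j$. If $|S|=s$, the score is an integer in $[sn]$. Two sets of features are *equivalent* if they give the same multiset of vectors $z_j$.

**Claim 2.** *Let $\theta\le\theta'$ be points of $B$, with $\theta_i<\theta'_i$ in the same regular interval. Let $A$ be optimal at $\theta$, and let $A'$ be optimal at $\theta'$. Then the score of $A_i$ is at most that of $A'_i$, with equality if and only if the two sets are equivalent.*

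*Proof of claim.* In the bijection of Lemma 2, the number given to $c_j$ is at most the number given to $c_{j'}$. The two numbers are equal only if $z_j=z_{j'}$. ◇

Let $J=[t_1,t_2]$, with $t_1<t_2$, be contained in an active gap $I$ and in a regular interval. For a sign $\pm$, compute optimal assignments at $\theta^\pm(I,t_1)$ and at $\theta^\pm(I,t_2)$. We say that $J$ is *steady* for this sign if their $i$th sets are equivalent. In this case, we denote the first of these two sets by $S^\pm(J)$.

**Claim 3.** *Let $J$ be steady for a sign $\pm$, and let $S:=S^\pm(J)$. Then $F(\theta^\pm(I,t))-c_S(t)$ is constant on $J$. Moreover, $c_S(t)\ge\max_{[\alpha_i,\beta_i]}c_S-2d\delta$ for all $t\in J$.*

*Proof of claim.* For each $t\in J$, some assignment that is optimal at $\theta^\pm(I,t)$ has its $i$th set equivalent to $S$. At the endpoints this holds by definition. In the interior it follows from Claim 2, since the score lies between two equal scores.

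After exchanging features with equal vectors $z_j$, we may assume that this set is $S$. Then $F(\theta^\pm(I,t))-c_S(t)$ is the best value that the other components obtain from $[n]\setminus S$, and this value does not depend on $t$.

Moving entry $i$ from $t$ to any $t'\in[\alpha_i,\beta_i]$ keeps the point in $B$, and it increases $F$ by at least $c_S(t')-c_S(t)$. By Claim 1, this quantity is at most $2d\delta$. ◇

We can now define the refinement. A *piece of level $h$* is an interval of positive length of the form

$$[\alpha_i,\beta_i]\cap[-1+k2^{1-h},\,-1+(k+1)2^{1-h}],\qquad k\in\mathbb Z.$$

It is the union of one or two pieces of level $h+1$, its *children*. Every gap of $D_i$ will be a piece, stored with its level. A piece $J$ inside an active gap is *accepted* if one of the following holds.

**(A1)** The length of $J$ is at most $\delta/(8d\Lambda)$.

**(A2)** $J$ contains no critical point, it is steady for both signs, and both $c_{S^+(J)}$ and $c_{S^-(J)}$ have oscillation at most $\delta/(8d)$ on $J$.

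The oscillation test involves only rationals and one square root, so it takes polynomially many bit operations. Starting from the active gaps, we replace each rejected piece by its children, until all pieces are accepted. We then add their endpoints to $D_i$. Doing this for every $i$ completes the round.

**Claim 4.** *The new grid is $\delta/2$-fine. If $\delta\le\delta_0$, then it satisfies (a) and (b).*

*Proof of claim.* Let $C'$ be a new cell that contains a point of loss at most $\delta/2$, and let $C\supseteq C'$ be an old cell. Fix $i$ with $\alpha_i<\beta_i$. By (G2), the $i$th side $I$ of $C$ is active, and

$$\theta^-(I,\theta_i)\le\theta\le\theta^+(I,\theta_i)\qquad\text{for all }\theta\in C.$$

In particular, the $i$th side $J$ of $C'$ is an accepted piece.

Let $\theta,\theta'\in C'$ differ only in entry $i$, with $t:=\theta_i<t':=\theta'_i$. By supermodularity,

$$
F(\theta^-(I,t'))-F(\theta^-(I,t))\ \le\ F(\theta')-F(\theta)\ \le\ F(\theta^+(I,t'))-F(\theta^+(I,t)).
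$$

If $J$ satisfies (A2), then by Claim 3 this reads

$$
c_{S^-(J)}(t')-c_{S^-(J)}(t)\ \le\ F(\theta')-F(\theta)\ \le\ c_{S^+(J)}(t')-c_{S^+(J)}(t), \tag{6}
$$

and so $|F(\theta')-F(\theta)|\le\delta/(8d)$. If $J$ satisfies (A1), the same bound follows from (P1). Changing one entry at a time, we find that $F$ has oscillation at most $\delta/8$ on $C'$. So the new grid is $\delta/2$-fine.

Now let $\delta\le\delta_0$. Property (a) follows from what we just proved. If $J$ satisfies (A2) and both functions $c_{S^\pm(J)}$ are constant, then (6) shows that $F$ does not depend on $\theta_i$ on $C'$. In all other cases, (A1) or (P3) shows that $J$ has length at most $\sqrt{10\kappa\delta_0}$. This gives (b). ◇

The next bound does not depend on the size of the old grid. Hence the grid grows additively from round to round.

**Claim 5.** *In one round, for each coordinate and each level, $O(n^5)$ pieces are rejected.*

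*Proof of claim.* Pieces of the same level have disjoint interiors, so $O(n^2)$ of them contain a critical point. Every other rejected piece lies in a regular interval and fails (A2) for some sign. Fix the regular interval and the sign. Keep every second piece among the corresponding rejected ones, so that the kept pieces $J_1<\dots<J_N$ are disjoint.

Consider the points $\theta^\pm(I,t)$, where $t$ runs through the $2N$ endpoints from left to right, and $I$ is the active gap that contains the piece. These points form a nondecreasing sequence whose $i$th entries strictly increase. By Claim 2, the scores of the $i$th sets computed at these points are nondecreasing, and equal scores mean equivalent sets. Hence at most $sn$ of the pieces are not steady, and the sets fall into at most $sn$ equivalence classes.

Fix a class, with representative $S$, and let $m:=\max_{[\alpha_i,\beta_i]}c_S$. By (P2), the function $\max\{c_S,\,m-2d\delta\}$ has total variation at most $6d\delta$ on $[\alpha_i,\beta_i]$. By Claim 3, it agrees with $c_S$ on every steady piece of this class. Each such piece fails (A2) for the fixed sign, so it contributes more than $\delta/(8d)$ to the variation. There are therefore at most $48d^2$ such pieces.

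We obtain $N\le sn(1+48d^2)=O(n^3)$, because $ds\le n$. Summing over the two signs and the $O(n^2)$ regular intervals proves the claim. ◇

By (A1), pieces are rejected on only $O(\log(16d\Lambda/\delta))$ levels, and each rejection adds at most one number to $D_i$. We run rounds with $\delta=4T,2T,T,\dots$, and we stop after the first round with $\delta\le\delta_0$. By Claim 5, we have $|D_i|=O(n^5\log^2(d\Lambda/\delta_0))$ throughout. Thus all rounds take polynomial time, and Claim 4 completes the proof of Proposition 2. ∎

### 4.3 Adding one component at a time

It remains to find an ordered box that contains a global maximizer of $F$. For $k=0,\dots,d$, let $\Delta_k$ be the set of sorted vectors in $[-1,1]^d$ whose last $d-k$ entries equal $1$, and let $F_k:=\max_{\Delta_k}F$.

The value of $F$ does not change if we permute the entries, or replace an entry $-1$ by $1$. Hence $F_k$ is also the maximum of $F$ over all points with at least $d-k$ entries in $\{-1,1\}$. In particular, $F_d$ is the optimal value of SPCA-DS.

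For $k<d$ and $\eta\in\Delta_k$, define the ordered box

$$B(\eta):=[-1,\eta_1]\times[\eta_1,\eta_2]\times\dots\times[\eta_k,1]\times\{1\}^{d-k-1}\ \subseteq\ \Delta_{k+1}.$$

For $k=0$, this means $[-1,1]\times\{1\}^{d-1}$.

**Claim 6.** *If $F(\eta)\ge F_k-\gamma$, then $\max_{B(\eta)}F\ge F_{k+1}-2\gamma$.*

*Proof of claim.* The largest point of $B(\eta)$ is $\eta$. The smallest is $\eta':=(-1,\eta_1,\dots,\eta_k,1,\dots,1)$, and $F(\eta')=F(\eta)$. Let $\theta\in\Delta_{k+1}$ attain $F_{k+1}$.

The first entry of $\theta\wedge\eta'$ is $-1$, and its last $d-k-1$ entries are $1$. So $F(\theta\wedge\eta')\le F_k$. By supermodularity, $\xi:=\theta\vee\eta'$ satisfies $F(\xi)\ge F_{k+1}-\gamma$.

Next, $\xi\vee\eta\in\Delta_k$, so $F(\xi\vee\eta)\le F_k$. By supermodularity again, $F(\xi\wedge\eta)\ge F_{k+1}-2\gamma$. Finally, $\eta'\le\xi\wedge\eta\le\eta$. ◇

We now prove part (ii) of the theorem. Let $\delta_0:=2^{-d}\min\{\epsilon,1\}$ and $\eta^0:=(1,\dots,1)$. Given $\eta^k$, apply Proposition 2 to $B(\eta^k)$, and use Proposition 1 to find a maximizer $\eta^{k+1}$ of $F$ on the resulting grid. All entries are dyadic rationals with $O(\log(d\Lambda/\delta_0))$ bits, so no square-root tests occur.

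By Claim 6 and property (a), the errors $\gamma_k:=F_k-F(\eta^k)$ satisfy $\gamma_0=0$ and $\gamma_{k+1}\le2\gamma_k+\delta_0$. Hence $\gamma_d\le\epsilon$, and we output an assignment that is optimal at $\eta^d$.

For part (i), we maintain a point $\eta\in\Delta_k$ with special entries and with $F(\eta)=F_k$. We start from $(1,\dots,1)$. Given $\eta$, apply Proposition 2 to $B(\eta)$ with $\delta_0:=\mu^2/(40\kappa)$. For each gap shorter than $\mu$, add to the grid the special number that it contains, if there is one. By (P4), this takes polynomial time: such a gap either has rational endpoints, or has a special endpoint and contains no other special number.

**Claim 7.** *The enlarged grid contains a point $\theta$ with $F(\theta)=F_{k+1}$.*

*Proof of claim.* By Claim 6 with $\gamma=0$, some $\theta\in B(\eta)$ attains $F_{k+1}$. Let $C$ be a cell that contains $\theta$ in the grid given by Proposition 2. For each $i$ such that $F$ does not depend on $\theta_i$ on $C$, move $\theta_i$ to an endpoint of its side. This preserves $F(\theta)$. Let $A$ be an assignment that is optimal at the resulting point.

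Consider any remaining index $i$. Then $i\le k+1$, and by (b) the $i$th side of $C$ is shorter than $\mu$. The number $\theta_i$ maximizes $c_{A_i}$ over all of $[-1,1]$. Otherwise, changing it would give a point of value larger than $F_{k+1}$ whose last $d-k-1$ entries equal $1$.

If $c_{A_i}$ is nonconstant, then $\theta_i$ is special, and so it belongs to the enlarged set $D_i$. If $c_{A_i}$ is constant, move $\theta_i$ to an endpoint of its side. These moves preserve $\sum_ic_{A_i}(\theta_i)=F_{k+1}$, and they end at a point of the enlarged grid. ◇

We find such a point $\theta$ by Proposition 1, together with an assignment $A$ that is optimal at $\theta$. For each $i\le k+1$, replace $\theta_i$ by a maximizer of $c_{A_i}$ over $[-1,1]$, choosing $1$ if this function is constant. Then sort the entries. The result is a point of $\Delta_{k+1}$ that has special entries and attains $F_{k+1}$.

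The size of a special number is bounded in terms of $T$ and $\kappa$ alone, so each of the $d$ steps takes polynomial time. An assignment that is optimal at the final point is an optimal packing. Theorem 1 is proved. ∎

## 5 Proof of Theorem 2

We use the standard device of appending a large constant coordinate to a point set. It makes SPCA-DS imitate least-squares clustering in one dimension less.

Let $p_1,\dots,p_n\in\mathbb Z^q$ have norm at most $P$, where $P$ is a positive integer. For $S\subseteq[n]$ with centroid $\bar p$, define

$$\mathrm{cost}(S):=\sum_{j\in S}\|p_j-\bar p\|^2=\frac1{|S|}\sum_{\{j,j'\}\subseteq S}\|p_j-p_{j'}\|^2,$$

and let $\mathrm{cost}(\emptyset):=0$. The *cost* of a packing is the sum of the costs of its sets. For an integer $M\ge2P$, let $R$ have rows $(M,p_j^{\mathsf T})$. Then $K:=RR^{\mathsf T}$ has rank at most $q+1$.

**Lemma 3.** *A packing that omits a feature has value at most $\mathrm{trace}(K)-M^2$. A packing that uses all features satisfies*

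$$0\le\mathrm{value}-(\mathrm{trace}(K)-\mathrm{cost})\le2nP^4/M^2.$$

*Proof.* The first statement follows from $\lambda(S)\le\sum_{j\in S}K_{jj}$ and $K_{jj}\ge M^2$.

For the second, fix $S\ne\emptyset$ and let $w:=(M,\bar p)$. Then $|S|\,\|w\|^2=\sum_{j\in S}K_{jj}-\mathrm{cost}(S)$. For a unit vector $y=(y_0,\tilde y)$,

$$\sum_{j\in S}(R_jy)^2=|S|\langle w,y\rangle^2+\sum_{j\in S}\langle p_j-\bar p,\tilde y\rangle^2. \tag{7}$$

Taking $y=w/\|w\|$ gives $\lambda(S)\ge|S|\,\|w\|^2$.

For an arbitrary unit vector $y$, let $\beta$ be the norm of its component orthogonal to $w$. Then $\|\tilde y\|\le P/M+\beta$. Since $\mathrm{cost}(S)\le|S|P^2$ and $\|w\|\ge M\ge 2P$, expression (7) is at most

$$|S|\big(\|w\|^2-M^2\beta^2+2P^4/M^2+2P^2\beta^2\big)\le|S|\big(\|w\|^2+2P^4/M^2\big).$$

Summing over the sets of the packing completes the proof. ∎

A *right tromino* is a set of three vertices of a unit square of $\mathbb Z^2$. Moore and Robson [16] proved that it is NP-complete to decide whether a finite subset of $\mathbb Z^2$ can be partitioned into right trominoes. Let $p_1,\dots,p_n$ be an instance, with $n=3d$. By shrinking each run of empty rows or columns to a single one and translating, we may take $P=3n$. Construct $K$ as above with $M:=4nP^2$, and let $s:=3$.

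The three squared distances between three distinct lattice points are positive integers, and they cannot all be $1$. Their sum is $4$ exactly for a right tromino, and it is at least $5$ otherwise. So a partition into right trominoes has cost $4d/3$, and every other partition into triples has cost at least $4d/3+1/3$.

By Lemma 3, a partition into right trominoes has value at least $\tau:=\mathrm{trace}(K)-4d/3$, while every other packing has value at most $\tau-1/6$. The matrix $K$ has rank at most three, and its entries are integers bounded by a polynomial in $n$. This proves strong NP-hardness. The relative gap $1/(6\tau)$ is at least inverse polynomial in $n$, which excludes a fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. ∎

## 6 Proof of Theorem 3

The algorithm follows the enumeration of Inaba, Katoh and Imai [12], with prices for the size constraints as in [3]. Write $K=RR^{\mathsf T}$, where $R$ has $r$ columns. Append zero features so that $n\ge ds$, which at most squares $n$.

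Let $y_1,\dots,y_d$ attain (1) for the sets of an optimal packing, and let $y_0:=0$. Consider the transportation problem that gives $s$ features to each $i\in[d]$ and the remaining features to $i=0$, with profits $(R_jy_i)^2$. Every optimal integer solution is an optimal packing. By linear programming duality, there are prices $w_0,\dots,w_d$ such that a feasible integer solution is optimal if and only if each feature $j$ goes to an index $i$ that maximizes $(R_jy_i)^2-w_i$.

These sets of maximizers are determined by the signs of the polynomials

$$(R_jy_i)^2-w_i-(R_jy_{i'})^2+w_{i'},\qquad j\in[n],\quad 0\le i<i'\le d.$$

These are $O(nd^2)$ quadratic polynomials in $dr+d+1$ variables. The realizable sign vectors of $N$ quadratic polynomials in $k$ variables can be listed with $N^{k+1}2^{O(k)}$ arithmetic operations [7, Chapter 13]. In our case, this bound is $n^{O(dr)}$.

For each sign vector, a maximum flow computation finds a feasible solution that uses only maximizers, if one exists. One of the resulting packings is optimal, and we identify it by evaluating them all.

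For the lower bounds, we use Theorems 2–4 of [6]. They concern $k$-means on $n$ points of $\mathbb Z^q$, that is, the problem of finding a partition of minimum cost into at most $k$ sets. They state the following.

- The problem is W[1]-hard in $k$ for each fixed $q\ge3$.
- It is W[1]-hard in $q$ for each fixed $k\ge2$.
- An algorithm with running time $f(k,q)\,n^{o(kq)}L^{O(1)}$ for $k\ge2$ and $q\ge3$ would solve Multicolored Clique in time $g(h)N^{o(h)}$.

Given a $k$-means instance, construct $K$ as in Section 5 with $M:=4nP^2\cdot n!$, and set $d:=k$, $s:=n$, $r:=q+1$. The new instance has polynomial size. Every partition has cost at most $nP^2<M^2$, so by Lemma 3 an optimal packing uses all features. All costs are integer multiples of $1/n!$, and the error term in Lemma 3 is smaller than $1/n!$. Hence every optimal packing is an optimal $k$-means partition, and the three statements carry over to SPCA-DS. ∎
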